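# Universally Optimal Regret for Policy Optimization in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for stochastic contextual multi-armed bandits (CMAB) control the total regret of a population, but not how it is divided. For large context spaces and large function classes, we determine up to absolute constants all the worst-case guarantees that can be given to subpopulations simultaneously.

For *every* algorithm, there is a context-dependent bonus scale with which policy optimization, using an offline regression oracle, matches that algorithm's worst-case regret on *every* subpopulation. The overhead over $K$ rounds is $O(\sqrt{\log K})$, and $O(1)$ for a greedy variant. The achievable guarantees are described by a linear program.

As consequences, serving $m$ overlapping groups costs a tight factor of $m^{1/4}$ over serving each alone, for large $K$. Moreover, a plain A/B test minimizes the root-mean-square regret over contexts up to a constant, and every algorithm with optimal total regret is polynomially worse in that measure.

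## 1 Introduction

*Policy Optimization* (PO) is a standard way to train systems that personalize their decisions, and the *Contextual Multi-Armed Bandit* (CMAB) is the basic model for analyzing it. In each of $K$ rounds the agent sees a context, such as a user or a patient, selects one of $A$ actions, and observes only that action's loss. Suppose the contexts are i.i.d. and the mean loss lies in a known class $\mathcal F$. Levy and Mansour (2026) proved that PO with counterfactual exploration bonuses then has regret $\widetilde O(\sqrt{KA\log|\mathcal F|})$, which is optimal up to logarithmic factors.

This optimality concerns one number, the regret summed over all users. A designer may need more: a guarantee for each of many overlapping groups, for a target population that differs from the observed traffic, or for a welfare measure that penalizes inequality. Under bandit feedback these goals conflict. A small group needs a lot of exploration per member, and every larger group that contains it pays for that exploration.

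Which combinations of guarantees are possible? Does each combination need a new algorithm? We answer both questions.

**Summary of our main contributions.** Write $L$ for the logarithm of the class size.

1. **Universal optimality (Theorem 3.1).** Take any algorithm, even one with unlimited computation that knows the context distribution. There is a single function $\beta$ of the context such that counterfactual bonuses of scale $\beta$ match its worst-case regret under all weightings of the contexts at once.
2. **The frontier (Corollary 3.4).** A collection of regret budgets can be met, up to absolute constants, if and only if an explicit linear program is feasible. For up to $e^L$ budgets, the same program governs the model with adversarial losses and no realizability (Theorem 5.4).
3. **Tight rates (Section 5).** The price of serving $m$ overlapping groups is $\Theta(\min\{m^{1/4},(K/AL)^{1/6}\})$. The minimax $L^q$ norm of the per-context regret is $\Theta(K^{q/(q+1)}(AL)^{1/(q+1)})$.

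The main new step is a converse theorem that extracts a bonus scale from an arbitrary algorithm. Such an algorithm may explore in different places for different classes $\mathcal F$, so no single run identifies the scale. We obtain it by minimax duality, building a hard function class for each dual solution.

### 1.1 Related Literature Review

**CMAB with offline function approximation.** Agarwal et al. (2012) proved a lower bound of $\Omega(\sqrt{KAL/\log A})$. Simchi-Levi and Xu (2022) and Xu and Zeevi (2020) nearly matched it with offline oracles. Counterfactual bonuses come from the `UCCB` algorithm of Xu and Zeevi, and Levy and Mansour (2026) extended them to PO. Our algorithms are these two, with a context-dependent scale.

Attias et al. (2026) showed that PO is near-optimal even without bonuses. They, and Qin and Zhang (2026), derive regret inequalities that hold at each context, as our Lemma 4.1 does. To our knowledge, no converse to such inequalities was known.

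**Subgroup guarantees.** With full information, sleeping-experts methods serve $m$ overlapping groups at a cost logarithmic in $m$ (Blum and Mansour, 2007; Blum and Lykouris, 2020; Tosh and Hsu, 2022). Blum and Lykouris also give upper bounds for one-sided feedback. Raghavan et al. (2018) showed that exploration creates externalities between groups. Baek and Farias (2021) studied fair divisions of instance-dependent regret among groups.

**Regret trade-offs.** Lattimore (2015) determined the Pareto frontier of regret across arms, and Marinov and Zimmert (2021) across nested policy classes. In adversarial bandits, low total regret is known to conflict with low regret on small sets of rounds (Daniely et al., 2015; Nguyen and Mehta, 2024).

Hiding a good action where the learner rarely looks is the standard idea behind such lower bounds; see also Foster and Rakhlin (2020). We combine it with small-bias sets (Naor and Naor, 1993) and duality to treat all weightings simultaneously. The result is a worst-case analogue of the complete class theorems of Wald (1950).

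## 2 Preliminaries and Notations

The context space $\mathcal C$ is finite, $\mathcal D$ is a distribution on it with full support, and $\mathcal A=\{1,\dots,A\}$. In round $k$ the agent observes a fresh $c_k\sim\mathcal D$, plays $a_k\sim\pi_k(c_k,\cdot)$, and observes a loss $\ell_k\in[0,1]$ with conditional mean $f_\star(c_k,a_k)$. The gap of an action is $\Delta(c,a)=f_\star(c,a)-\min_{a'}f_\star(c,a')$.

**Learning objective.** The *regret profile* of an algorithm on an instance is
$$R(c)=\sum_{k=1}^K\mathbb E[\Delta(c,a_k)\mid c_k=c]\in[0,K].$$
A *weight* is a function $w:\mathcal C\to[0,\infty)$. The $w$-weighted regret is
$$\mathbb E\sum_{k=1}^K w(c_k)\Delta(c_k,a_k)=\mathbb E_c[wR].$$
The weight $w=1$ gives the usual regret, and $w=\mathbf 1_G$ gives the regret of a group $G\subseteq\mathcal C$.

Fix $K$, $A$, $\mathcal D$ and an integer $N$, and let $L=\log N$. An *instance* consists of a class $\mathcal F\subseteq[0,1]^{\mathcal C\times\mathcal A}$ with $|\mathcal F|\le N$ and a loss distribution satisfying Assumption 2.1. An algorithm may be randomized and may depend on $K$, $\mathcal D$ and $\mathcal F$ in any way. Its guarantee for $w$ is
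$$\mathcal R_{\mathrm{Alg}}(w)=\sup_{\text{instances}}\mathbb E_c[wR].$$

**Additional notations.** $\mathbb E_c$ is expectation over $c\sim\mathcal D$, with all other randomness held fixed. Logarithms are natural and $(x)_+=\max\{x,0\}$. The symbols $O,\Theta,\gtrsim$ hide only absolute constants.

### 2.1 Offline Function Approximation

**Assumption 2.1 (Realizability).** $f_\star\in\mathcal F$.

**Assumption 2.2 (Offline oracle).** Our algorithms can obtain $\hat f_k\in\arg\min_{f\in\mathcal F}\sum_{i<k}(f(c_i,a_i)-\ell_i)^2$.

**Assumption 2.3 (Large problem).** $K\ge3$, $\;2\le A\le K$, $\;N\ge(3K)^{10}$, and $\max_c\mathcal D(c)\le 1/(2K^2)$.

Assumption 2.3 is in force throughout. It describes the regime that motivates regression oracles, in which the class may be too large to enumerate and contexts rarely repeat. The condition on $\mathcal D$ is used only in lower bounds.

## 3 Algorithm and Main Result

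Algorithm 1 takes a *bonus scale* $\beta:\mathcal C\to[0,\infty)$. Its counterfactual counts and bonuses are
$$n_k(c,a)=\sum_{i=1}^{k-1}\pi_i(c,a),\qquad b_k(c,a)=\min\Big\{1,\frac{\beta(c)}{n_k(c,a)}\Big\},$$
with $b_k(c,a)=1$ when $n_k(c,a)=0$.

> **Algorithm 1:** `OPO`$(\beta)$ and `UCCB`$(\beta)$
>
> **Inputs:** a scale $\beta$, and for `OPO` any learning rates $\eta(c)\ge1/(1+\beta(c))$.
>
> **Initialization:** $\pi_0$ is uniform and $\hat f_1\in\mathcal F$ is arbitrary.
>
> For $t=1,\dots,K$:
>
> 1. Observe $c=c_t$.
> 2. For $k=1,\dots,t$, set $\hat\ell_k(c,\cdot)=\hat f_k(c,\cdot)-b_k(c,\cdot)$ and compute $\pi_k(c,\cdot)$:
>    - `OPO`: $\pi_k(c,a)\propto\pi_{k-1}(c,a)\exp(-\eta(c)\hat\ell_k(c,a))$.
>    - `UCCB`: $\pi_k(c,\cdot)$ is the point mass on the first minimizer of $\hat\ell_k(c,\cdot)$.
> 3. Play $a_t\sim\pi_t(c,\cdot)$, observe $\ell_t$, and obtain $\hat f_{t+1}$ from the oracle.

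Levy and Mansour use $\hat\ell_k$ to form $\pi_{k+1}$. We use it to form $\pi_k$, which is possible because it depends only on earlier rounds. This removes a term of order $\sqrt K$ from the regret at each context.

For a scale $\beta$ and a weight $w$, define
$$M_\beta(w)=\max\big\{\mathbb E_c[wu]:\ u\in[0,1]^{\mathcal C},\ \mathbb E_c[\beta u]\le L\big\},$$
$$\Phi_\beta(w)=A\,\mathbb E_c[w\beta]+K\,M_\beta(w).$$
The first term of $\Phi_\beta$ is what $w$ pays for exploration. The second is the damage from being wrong in every round on a region where each action is explored only about $L$ times in total.

**Theorem 3.1 (Universal optimality).** For every algorithm $\mathrm{Alg}$ there is a scale $\beta$ such that, for all weights $w$ simultaneously,
$$\mathcal R_{\mathtt{UCCB}(\beta)}(w)\le O(1)\,\mathcal R_{\mathrm{Alg}}(w),\qquad \mathcal R_{\mathtt{OPO}(\beta/\sqrt{\log K})}(w)\le O(\sqrt{\log K})\,\mathcal R_{\mathrm{Alg}}(w).$$

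The theorem has two halves.

**Theorem 3.2 (Regret bound).** For every $\beta$ and $w$,
$$\mathcal R_{\mathtt{UCCB}(\beta)}(w)\le410\,\Phi_\beta(w),\qquad \mathcal R_{\mathtt{OPO}(\beta/\sqrt{\log K})}(w)\le210\sqrt{\log K}\,\Phi_\beta(w).$$

**Theorem 3.3 (Converse).** For every algorithm $\mathrm{Alg}$ there is a scale $\beta$ such that $\Phi_\beta(w)\le384\,\mathcal R_{\mathrm{Alg}}(w)$ for all $w$.

**Corollary 3.4 (The frontier).** Let $W$ be any family of weights, with budgets $B_w>0$. Consider the following constraints on $\beta\ge0$:
$$A\,\mathbb E_c[w\beta]\le B_w,\qquad K\,\mathbb E_c\Big[\Big(w-\frac{B_w\,\beta}{KL}\Big)_+\Big]\le B_w\qquad(w\in W).\tag{1}$$
If $\beta$ satisfies (1), then $\mathcal R_{\mathtt{UCCB}(\beta)}(w)=O(B_w)$ for all $w\in W$. If some algorithm meets all the budgets, then (1) is feasible with budgets $384B_w$.

**Discussion.** For finite $W$, adding slack variables turns (1) into a linear program. Given $\beta$, Algorithm 1 uses $K$ oracle calls and $O(AK^2)$ predictor evaluations.

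The scale in Theorem 3.1 may depend on $\mathcal D$, but not on $\mathcal F$ or $w$. The comparison is between worst-case guarantees, not instance by instance. Every monotone norm of the profile is a supremum of weighted regrets, so the theorem also covers all such norms at once.

The single weight $w=1$ gives the minimax regret $\Theta(\min\{K,\sqrt{KAL}\})$. Under Assumption 2.3, this removes the $\log A$ factor from the lower bound of Agarwal et al. (2012).

## 4 Regret Analysis

### 4.1 The Regret Bound

For later use, we allow the scale in $b_k$ to be a function $\beta_k$ determined by the first $k-1$ rounds. Let $\bar\beta=\max_k\beta_k$, and suppose $\eta\ge1/(1+\bar\beta)$. Define
$$e_k(c)=\sum_a n_k(c,a)\big(\hat f_k(c,a)-f_\star(c,a)\big)^2,\qquad u_k(c)=\min\Big\{1,\frac{e_k(c)}{\beta_k(c)}\Big\},$$
with $u_k(c)=1$ if $\beta_k(c)=0$.

Apply Lemma B.1 with $\delta=1/K$, and note that $4K^4\le\sqrt N$. With probability at least $1-1/K$,
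$$\mathbb E_c[\beta_ku_k]\le\mathbb E_c[e_k]\le102L\qquad\text{for all }k\le K.\tag{2}$$

Let $r(c)=\sum_k\langle\pi_k(c,\cdot),\Delta(c,\cdot)\rangle$. Since $c_k$ is independent of the past, $R(c)=\mathbb E[r(c)]$.

**Lemma 4.1 (Regret at one context).** For every history and every context $c$,
$$\mathtt{UCCB}:\quad r(c)\le A\big(1+4\bar\beta(c)\big)+4\sum_ku_k(c),$$
$$\mathtt{OPO}:\quad r(c)\le5A\big(1+\bar\beta(c)\log K\big)+2\sum_ku_k(c).$$

*Proof.* We omit $c$ from the notation. Let $x=|\hat f_k(a)-f_\star(a)|\le1$. If $x>b_k(a)$, then $n_k(a)x>\beta_k$. Hence $\beta_kx\le e_k$, and so $x\le u_k$. In all cases, then, $x\le b_k(a)+u_k$. Applying this to $a$ and to an optimal action $a_\star$ gives
$$\Delta(a)\le\hat\ell_k(a)-\hat\ell_k(a_\star)+2b_k(a)+2u_k.\tag{3}$$

*The greedy rule.* The action $a$ selected at step $k$ has $\Delta(a)\le2b_k(a)+2u_k$. If $b_k(a)\le\Delta(a)/4$, then $\Delta(a)\le4u_k$. Otherwise $n_k(a)\Delta(a)\le4\bar\beta$. Each selection increases $n_k(a)$ by one, so steps of this second kind cost at most $4\bar\beta+1$ per action.

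*The PO rule.* Let $z_k$ be the normalizer of the update. Then
$$0\le d_{KL}(\pi_k\|\pi_{k-1})=-\eta\langle\pi_k,\hat\ell_k\rangle-\log z_k,$$
and therefore
$$\eta\big(\langle\pi_k,\hat\ell_k\rangle-\hat\ell_k(a_\star)\big)\le\log\frac{\pi_k(a_\star)}{\pi_{k-1}(a_\star)}.$$
Telescoping gives $\sum_k(\langle\pi_k,\hat\ell_k\rangle-\hat\ell_k(a_\star))\le(\log A)/\eta\le A(1+\bar\beta)$.

Now fix $a$. Steps with $n_k(a)<1$ contribute at most $2$ to $\sum_k\pi_k(a)b_k(a)$. In the other steps, $\pi_k(a)/n_k(a)\le2\log(n_{k+1}(a)/n_k(a))$, so they contribute at most $2\bar\beta\log K$. Averaging (3) under $\pi_k$ and summing over $k$ completes the proof. ∎

*Proof of Theorem 3.2.* Consider `UCCB`$(\beta)$. On the event (2), Lemma B.2(ii) gives $\mathbb E_c[wu_k]\le102M_\beta(w)$. By Lemmas 4.1 and B.2(iii),
$$\mathbb E_c[wr]\le A\,\mathbb E_c[w]+4A\,\mathbb E_c[w\beta]+408KM_\beta(w)\le409\,\Phi_\beta(w).$$

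For `OPO`$(\beta/\sqrt{\log K})$, (2) gives $\mathbb E_c[\beta u_k]\le102L\sqrt{\log K}$. The same argument yields $\mathbb E_c[wr]\le(5+204\sqrt{\log K})\Phi_\beta(w)$.

Since $r\le K$, the failure of (2) adds at most $\mathbb E_c[w]\le\Phi_\beta(w)$ to the expectation in either case. ∎

### 4.2 The Converse

Fix an algorithm and write $\mathcal R=\mathcal R_{\mathrm{Alg}}$. Call a set $Z\subseteq\mathcal C$ **critical** if
$$K\,\mathbb E_c[w\mathbf 1_Z]>128\,\mathcal R(w)\quad\text{for some weight }w.\tag{4}$$
The algorithm cannot afford to be persistently wrong on a critical set. We show that it can be forced to explore any one critical set, and then any mixture of critical sets. Duality then produces one scale that explores them all.

**Cells.** Start from singletons, and merge two cells whenever their total mass is at most $1/(2K^2)$. At the end every cell has mass at most $1/(2K^2)$, and at most one has mass at most $1/(4K^2)$. There are thus $J\le4K^2$ cells. Let $j(c)$ be the cell of $c$.

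**Signs.** Let $s=\lfloor L/3\rfloor$. By Lemma B.3, there is a multiset $X$ of at most $160K^24^s$ vectors in $\{-1,1\}^J$ such that
$$\Big|\frac1{|X|}\sum_{x\in X}\prod_{j\in I}x_j\Big|\le2^{-s-2}\quad\text{for every nonempty }I\subseteq\{1,\dots,J\}.\tag{5}$$

**Instances.** All losses are Bernoulli. The *null function* is $f_0(c,1)=3/8$ and $f_0(c,a)=1/2$ for $a\ne1$. For a set $Z$, an action $a\neq1$ and $x\in X$, let $f_{Z,a,x}$ agree with $f_0$ except that
$$f_{Z,a,x}(c,a)=\frac12-\frac{x_{j(c)}}4\qquad(c\in Z).$$

**Lemma 4.2 (One critical set).** Let $Z$ be critical and $a\ne1$. Suppose $|\mathcal F|\le N$, and $\mathcal F$ contains $f_0$ and all $f_{Z,a,x}$ with $x\in X$. Let $Q$ count the rounds with $c_k\in Z$ and $a_k=a$. When the algorithm is given $\mathcal F$ and $f_\star=f_0$, we have $\mathbb E[Q]\ge L/6$.

*Proof.* Call the rounds counted by $Q$ *probes*. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the interaction under $f_0$ and $f_{Z,a,x}$. Suppose, for contradiction, that $\mathbb P_0(Q\le s)\ge1/2$.

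Let $E_k$ be the event that at most $s$ probes precede round $k$ and that $c_1,\dots,c_k$ lie in distinct cells. The first condition is independent of $c_k$ and has probability at least $1/2$. Given $c_k=c$, the second fails with probability at most $\binom K2/(2K^2)\le1/4$. Hence
$$\mathbb P_0(E_k\mid c_k=c)\ge1/4\quad\text{for every }c.\tag{6}$$

On the transcript up to and including $a_k$, the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ is
$$\Lambda_x=\prod_{\text{probes }i<k}\Big(1+\tfrac12(1-2\ell_i)\,x_{j(c_i)}\Big).$$
Put $\sigma=-1$ if $a_k=a$, and $\sigma=1$ otherwise. If $c_k\in Z$ and $x_{j(c_k)}=\sigma$, then $a_k$ has gap at least $1/8$ under $f_{Z,a,x}$.

Fix a transcript in $E_k$. The cells are distinct, so $\Lambda_x(1+\sigma x_{j(c_k)})$ is a multilinear polynomial in $x$ with constant term $1$. The absolute values of its coefficients sum to at most $2^{s+1}$. By (5), its average over $X$ is at least $1/2$. Equivalently,
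$$\frac1{|X|}\sum_{x\in X}\Lambda_x\mathbf 1\{x_{j(c_k)}=\sigma\}\ge\frac14.$$

Let $\Delta_x$ be the gap function of $f_{Z,a,x}$. For every weight $w$, a change of measure and (6) give
$$\begin{aligned}\mathcal R(w)&\ge\frac1{|X|}\sum_{x\in X}\sum_{k=1}^K\mathbb E_x\big[w(c_k)\Delta_x(c_k,a_k)\big]\\&\ge\frac1{32}\sum_{k=1}^K\mathbb E_0\big[w(c_k)\mathbf 1_Z(c_k)\mathbf 1_{E_k}\big]\ \ge\ \frac K{128}\,\mathbb E_c[w\mathbf 1_Z].\end{aligned}$$
This contradicts (4). Thus $\mathbb P_0(Q\ge s+1)>1/2$, and $s+1>L/3$. ∎

The next lemma is the key step. It uses a mixture of critical sets both to build a class and as the weight that measures regret.

**Lemma 4.3 (Mixtures of critical sets).** Let $\nu$ be any distribution over critical sets, and let $v_\nu(c)=\mathbb P_{Z\sim\nu}(c\in Z)$. Then $\mathcal R(v_\nu)>AL/128$.

*Proof.* The support of $\nu$ may be too large to fit in one class, so we sample from it. Draw $Z_1,\dots,Z_{K^2}$ independently from $\nu$, and let $\hat v=K^{-2}\sum_i\mathbf 1_{Z_i}$. Each $\hat v(c)$ has mean $v_\nu(c)$ and variance at most $1/(4K^2)$. We can therefore fix an outcome with $\mathbb E_c|\hat v-v_\nu|\le1/(2K)$. Define
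$$\mathcal F=\{f_0\}\cup\{f_{Z_i,a,x}:\ i\le K^2,\ a\ne1,\ x\in X\}.$$
Then $|\mathcal F|\le160AK^44^s\le N$, because $160K^5\le\sqrt N$ and $4^s\le\sqrt N$.

Let $R_0$ be the algorithm's profile on this class when $f_\star=f_0$. Every action other than $1$ has gap $1/8$, so $0\le R_0\le K/8$. Summing Lemma 4.2 over $a\neq1$ gives, for every $i$,
$$\mathbb E_c[\mathbf 1_{Z_i}R_0]\ge\frac{(A-1)L}{48}\ge\frac{AL}{96}.$$
All these inequalities concern the same instance, so we may average them:
$$\mathcal R(v_\nu)\ge\mathbb E_c[\hat vR_0]-\frac K8\,\mathbb E_c|\hat v-v_\nu|\ge\frac{AL}{96}-\frac1{16}>\frac{AL}{128}.$$
The last step uses $AL\ge20\log9>24$. ∎

*Proof of Theorem 3.3.* If no set is critical, take $\beta=0$. Then $\Phi_0(w)=K\mathbb E_c[w]\le128\mathcal R(w)$, since $\mathcal C$ is not critical.

Otherwise, let $P\subseteq[0,K]^{\mathcal C}$ be the closed convex hull of the algorithm's profiles over all instances. It is compact, and $\max_{g\in P}\mathbb E_c[wg]=\mathcal R(w)$. There are finitely many critical sets, so the minimax theorem and Lemma 4.3 give
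$$\max_{g\in P}\ \min_{Z\text{ critical}}\mathbb E_c[g\mathbf 1_Z]=\min_\nu\ \max_{g\in P}\mathbb E_c[gv_\nu]=\min_\nu\mathcal R(v_\nu)>\frac{AL}{128}.$$
Let $g$ attain the maximum on the left, and set $\beta=128g/A$. Then
$$A\,\mathbb E_c[w\beta]\le128\,\mathcal R(w)\ \text{ for all }w,\qquad\mathbb E_c[\beta\mathbf 1_Z]>L\ \text{ for all critical }Z.\tag{7}$$

It remains to bound $M_\beta(w)$. By Lemma B.2(i), some maximizer $u$ satisfies $\mathbf 1_Z\le u\le\mathbf 1_Z+\mathbf 1_{\{c^\circ\}}$ for a set $Z$ and a context $c^\circ$. Neither piece is critical:

- The set $Z$ has $\mathbb E_c[\beta\mathbf 1_Z]\le L$, which (7) rules out for critical sets.
- The singleton has $\mathcal R(\mathbf 1_{\{c^\circ\}})\le K\mathcal D(c^\circ)\le1/6<AL/128$, which Lemma 4.3 rules out for critical sets.

Hence $KM_\beta(w)\le256\,\mathcal R(w)$. Adding the first inequality of (7) proves the theorem. ∎

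*Proof of Theorem 3.1.* Apply Theorem 3.2 to the scale given by Theorem 3.3. ∎

*Proof of Corollary 3.4.* If (1) holds, then Lemma B.2(i) with $\lambda=B_w/(KL)$ gives $\Phi_\beta(w)\le3B_w$, and Theorem 3.2 applies.

Conversely, Theorem 3.3 gives a scale with $\Phi_\beta(w)\le B'_w:=384B_w$. The optimal $\lambda$ in Lemma B.2(i) then satisfies $\lambda\le B'_w/(KL)$ and $K\mathbb E_c[(w-\lambda\beta)_+]\le B'_w$. Increasing $\lambda$ to $B'_w/(KL)$ preserves the second inequality, which gives (1) with budgets $B'_w$. ∎

## 5 Applications

In this section we assume $\tau:=K/(AL)\ge1$. The proofs are in Appendix A.

**Total regret versus subgroup regret.** A bound on the total regret limits what can be promised to every group within half of the population.

**Corollary 5.1.** Let $B=\mathcal R_{\mathrm{Alg}}(1)$. There is a set $H$ with $\mathcal D(H)\ge1/2$ such that every $G\subseteq H$ satisfies
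$$\mathcal R_{\mathrm{Alg}}(\mathbf 1_G)\gtrsim\min\{K\mathcal D(G),\ KAL/B\}.$$
Conversely, for $\sqrt{KAL}\le B\le K$, `UCCB` with the constant scale $B/A$ has total regret $O(B)$. It matches the bound above, up to a constant, for every $G$ with $\mathcal D(G)\le KAL/B^2$.

At the optimal total regret $B=\Theta(\sqrt{KAL})$, the lower bound is of order $\min\{K\mathcal D(G),B\}$. This is also the trivial upper bound, so no group inside $H$ has a nontrivial guarantee of its own.

**Overlapping groups.** A group served by its own learner would have regret $O(\sqrt{K\mathcal D(G)AL})$. Define the *price* of a family $\mathcal G$ of nonempty groups as
$$\inf_{\mathrm{Alg}}\ \max_{G\in\mathcal G}\ \frac{\mathcal R_{\mathrm{Alg}}(\mathbf 1_G)}{\sqrt{K\mathcal D(G)AL}}.$$

**Corollary 5.2.** For $m\ge2$, the largest price of a family of at most $m$ groups is $\Theta(\min\{m^{1/4},\tau^{1/6}\})$. The upper bound is attained with the offline oracle and without knowledge of $\mathcal D$.

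Thus a constant number of groups, however small, can be protected at constant cost. Unlike under full information, the cost grows polynomially with their number.

**Inequality-averse regret.** For $q\ge1$, let $V_q(\mathrm{Alg})$ be the supremum over instances of $(\mathbb E_c[R^q])^{1/q}$.

**Corollary 5.3.** For every $q\in[1,\infty)$,
$$\inf_{\mathrm{Alg}}V_q(\mathrm{Alg})=\Theta\big(K^{q/(q+1)}(AL)^{1/(q+1)}\big).$$
For $q\ge2$, an A/B test attains this rate: explore uniformly, fit once, and then play greedily. Every algorithm with total regret $O(\sqrt{KAL})$ has $V_q\gtrsim K\tau^{-1/(2q)}$.

For $q=2$, the dependence on $K$ is $K^{2/3}$ for the A/B test and at least $K^{3/4}$ for every algorithm with optimal total regret.

**Adversarial losses.** Keep the contexts i.i.d., but drop Assumption 2.1. An adversary sees the past and $c_k$, and chooses a loss vector $\ell_k\in[0,1]^A$ before $a_k$ is drawn. Given a class $\Pi$ of at most $N$ deterministic policies, each weight competes with its own best policy. Its regret is
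$$\max_{\pi\in\Pi}\ \mathbb E\sum_kw(c_k)\big(\ell_k(a_k)-\ell_k(\pi(c_k))\big).$$

**Theorem 5.4.** For every scale $\beta$ and every family $W$ of at most $N$ weights, some algorithm has regret at most $3\Phi_\beta(w)$ for all $w\in W$ in this model. Consequently, (1) characterizes the achievable budgets here too, up to absolute constants.

The algorithm in Theorem 5.4 knows $\mathcal D$ and enumerates $\Pi$, so it is not oracle-efficient.

## 6 Conclusions and Discussion

In the worst case over large function classes, the only design choice that matters for dividing regret among contexts is how much to explore at each one. Counterfactual bonuses implement every such choice, and no algorithm can improve on this family by more than a constant factor.

Two questions remain. The first is the frontier of a fixed class $\mathcal F$, which may be more favorable than the worst case. The second is whether an offline oracle suffices when weights also depend on the round, which would cover trade-offs between early and late users.

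## A Proofs: Applications

### A.1 Proof of Corollary 5.1

Take $\beta$ from Theorem 3.3, so that $\mathbb E_c[\beta]\le384B/A$. By Markov's inequality, $H=\{c:\beta(c)\le768B/A\}$ has mass at least $1/2$. For nonempty $G\subseteq H$, the function
$$u=\min\Big\{1,\frac{AL}{768B\,\mathcal D(G)}\Big\}\mathbf 1_G$$
satisfies $\mathbb E_c[\beta u]\le L$. Therefore
$$384\,\mathcal R_{\mathrm{Alg}}(\mathbf 1_G)\ge KM_\beta(\mathbf 1_G)\ge\min\{K\mathcal D(G),\ KAL/(768B)\}.$$

For the converse, the constant scale $\beta=B/A$ has
$$\Phi_\beta(\mathbf 1_G)=B\,\mathcal D(G)+\min\{K\mathcal D(G),\ KAL/B\}.\tag{8}$$
This is at most $2B$ for $G=\mathcal C$. When $\mathcal D(G)\le KAL/B^2$, the first term is at most the second. Now apply Theorem 3.2. ∎

### A.2 Proof of Corollary 5.2

**Lower bound.** Let $d=\min\{m-1,\lfloor\tau^{2/3}\rfloor\}$. Partition $\mathcal C$ into $d$ groups of mass at most $2/d$, by assigning each context to the currently lightest group. Add $\mathcal C$ itself to the family.

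Suppose an algorithm attains ratio $\rho$, so its total regret is at most $\rho\sqrt{KAL}$. Some part $G$ has $\mathcal D(G\cap H)\ge1/(2d)$. Applying Corollary 5.1 to $G\cap H$ gives
$$\rho\sqrt{2KAL/d}\gtrsim\min\{K/d,\ \sqrt{KAL}/\rho\}.$$
Hence $\rho\gtrsim\min\{\sqrt{\tau/d},\,d^{1/4}\}=d^{1/4}$.

**The bound $\tau^{1/6}$.** Use (8) with $B=\tau^{1/6}\sqrt{KAL}$. Bound $\mathcal D(G)$ by $\sqrt{\mathcal D(G)}$ in the first term, and bound the minimum by the geometric mean. Each term is then at most $\tau^{1/6}\sqrt{K\mathcal D(G)AL}$, for every $G$.

**The bound $m^{1/4}$.** We may assume $m\le K$, since otherwise the previous bound is smaller. Run `UCCB` with
$$\hat p_k(G)=\frac{L+\#\{i<k:c_i\in G\}}k,\qquad\beta_k(c)=m^{-1/4}\max_{G\in\mathcal G:\,c\in G}\sqrt{\frac{kL}{A\,\hat p_k(G)}},$$
where an empty maximum is $0$.

Let $Y$ be binomial with mean $\mu$. Markov's inequality applied to $e^{\pm Y}$ shows that $Y\in[\mu/2-L/2,\ 2\mu+L/2]$ except with probability $2e^{-L/2}$. By a union bound, with probability at least $1-1/K$,
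$$\mathcal D(G)/2\le\hat p_k(G)\le2\mathcal D(G)+2L/k\quad\text{for all }k\le K,\ G\in\mathcal G.$$
Assume this event and (2). Then
$$\mathbb E_c[\bar\beta^2]\le\frac{2KL}{A\sqrt m}\sum_{G\in\mathcal G}\frac{\mathbb E_c[\mathbf 1_G]}{\mathcal D(G)}\le\frac{2\sqrt m\,KL}A.$$

Fix $G\in\mathcal G$ and let $p=\mathcal D(G)$. We bound the terms of Lemma 4.1.

- By Cauchy–Schwarz, $A\,\mathbb E_c[\bar\beta\mathbf 1_G]\le m^{1/4}\sqrt{2KpAL}$.
- For $k\ge L/p$ we have $\hat p_k(G)\le4p$, so (2) gives $\mathbb E_c[u_k\mathbf 1_G]\le204\,m^{1/4}\sqrt{pAL/k}$. These terms sum to $O(m^{1/4}\sqrt{KpAL})$.
- For $k<L/p$ we use $\mathbb E_c[u_k\mathbf 1_G]\le p$. These terms sum to at most $\min\{L,Kp\}\le\sqrt{KpL}$.
- The remaining term $Ap$, together with at most $2p$ from the failure events, is $O(\sqrt{KpAL})$ because $A\le K$. ∎

### A.3 Proof of Corollary 5.3

The claimed rate equals $K\tau^{-1/(q+1)}$. All norms below are with respect to $\mathcal D$, and $q'$ is the conjugate exponent of $q$.

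**Upper bound.** Let $\beta$ be constant. Every feasible $u$ has $\mathbb E_c[u^q]\le\mathbb E_c[u]\le L/\beta$. For $\|w\|_{q'}\le1$, Hölder's inequality thus gives $\Phi_\beta(w)\le A\beta+K(L/\beta)^{1/q}$. Take $\beta=L\tau^{q/(q+1)}$, apply Theorem 3.2, and maximize over $w$.

**Lower bound.** Let $B=\mathcal R_{\mathrm{Alg}}(1)\le K$ and $p=\min\{1,AL/B\}$. Every context has mass at most $p/4$, so there is $G\subseteq H$ with $\mathcal D(G)\in[p/4,p/2]$. Corollary 5.1 gives $\mathcal R_{\mathrm{Alg}}(\mathbf 1_G)\gtrsim Kp$, and Hölder's inequality then gives $V_q\gtrsim Kp^{1/q}$. Also $V_q\ge B$. Hence
$$V_q(\mathrm{Alg})\gtrsim\max\big\{B,\ K\min\{1,AL/B\}^{1/q}\big\}.$$
Minimizing over $B$ gives the minimax lower bound. Taking $B=O(\sqrt{KAL})$ gives the last claim.

**The A/B test.** Explore uniformly for $n=\lceil K\tau^{-1/(q+1)}\rceil$ rounds. If $n=K$ there is nothing to prove. Otherwise, Lemma B.1 shows that with probability at least $1-1/K$, the fit satisfies $\mathbb E_c\sum_a(\hat f-f_\star)^2\le102AL/n$.

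The gap $h(c)\in[0,1]$ of the greedy action is at most $2\max_a|\hat f(c,a)-f_\star(c,a)|$. For $q\ge2$ this gives $\mathbb E_c[h^q]\le\mathbb E_c[h^2]\le408AL/n$. By Minkowski's inequality,
$$V_q\le n+K(408AL/n)^{1/q}+1=O(K\tau^{-1/(q+1)}).\qquad∎$$

### A.4 Proof of Theorem 5.4

We combine the Prod update with expert-specific rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014) and implicit exploration (Kocák et al., 2014).

Let $\lambda_w$ attain the minimum in Lemma B.2(i). If $\lambda_w=0$, then $\Phi_\beta(w)\ge K\mathbb E_c[w]$ and the bound is trivial, so we discard $w$. Put
$$\gamma(c)=\beta(c)/K,\qquad\theta_w(c)=\min\{w(c)/(K\lambda_w),\ \gamma(c)\}.$$

**Algorithm.** Keep a mass $\mu_{w,\pi}$ for every pair $(w,\pi)$, initially $1$. At context $c$, play from
$$p(a)\propto\sum_{w,\pi:\ \pi(c)=a}\mu_{w,\pi}\theta_w(c).$$
If all $\theta_w(c)$ vanish, play arbitrarily and skip the update. Otherwise set
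$$\tilde\ell(a)=\frac{\ell_k(a)\mathbf 1\{a_k=a\}}{p(a)+2\gamma(c)},\qquad z_{w,\pi}=\theta_w(c)\big(\langle p,\tilde\ell\rangle-\tilde\ell(\pi(c))\big),$$
and multiply $\mu_{w,\pi}$ by $1+z_{w,\pi}$.

**Analysis.** We have $z_{w,\pi}\ge-1/2$, and the choice of $p$ keeps the total mass constant. Hence $\log\mu_{w,\pi}\le2L$ at all times.

Use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $\theta_w\le\gamma$ and $0\le\langle p,\tilde\ell\rangle\le1$. With $a=\pi(c)$, this gives
$$\log(1+z_{w,\pi})\ge\theta_w\big(\langle p,\tilde\ell\rangle-\gamma-\tilde\ell(a)-\gamma\tilde\ell(a)^2\big).$$
Let $y=\gamma/(p(a)+2\gamma)$. In expectation over $a_k$,
$$\mathbb E\langle p,\tilde\ell\rangle\ge\langle p,\ell_k\rangle-2A\gamma,\qquad\mathbb E\big[\tilde\ell(a)+\gamma\tilde\ell(a)^2\big]\le\ell_k(a)(1-2y)(1+y)\le\ell_k(a).$$
Summing over the rounds,
$$\mathbb E\sum_k\theta_w(c_k)\big(\ell_k(a_k)-\ell_k(\pi(c_k))-3A\gamma(c_k)\big)\le2L.$$

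Multiplying by $K\lambda_w$ shows that the weight $\min\{w,\lambda_w\beta\}$ has regret at most $2K\lambda_wL+3A\,\mathbb E_c[w\beta]$. The rest of $w$ contributes at most $K\mathbb E_c[(w-\lambda_w\beta)_+]$. The total is at most $3\Phi_\beta(w)$.

For the converse, any algorithm for this model solves the realizable problem when $\Pi$ consists of the greedy policies of $\mathcal F$. Corollary 3.4 therefore applies to it. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Oracle convergence; from Xu and Zeevi, 2020, Lemma 5; see Levy and Mansour, 2026, Corollary 4.1).** Suppose Assumptions 2.1 and 2.2 hold, and each $\pi_k$ is determined by the history before round $k$. With probability at least $1-\delta$, for all $k\ge2$,
$$\sum_{i<k}\mathbb E_c\sum_a\pi_i(c,a)\big(\hat f_k(c,a)-f_\star(c,a)\big)^2\le68\log(4|\mathcal F|k^3/\delta).$$

**Lemma B.2 (Properties of $M_\beta$).**

(i) $M_\beta(w)=\min_{\lambda\ge0}\{\lambda L+\mathbb E_c[(w-\lambda\beta)_+]\}$. Some maximizer in the definition of $M_\beta(w)$ has at most one fractional coordinate.

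(ii) If $u\in[0,1]^{\mathcal C}$ and $\mathbb E_c[\beta u]\le\kappa L$ with $\kappa\ge1$, then $\mathbb E_c[wu]\le\kappa M_\beta(w)$.

(iii) $A\,\mathbb E_c[w]\le\Phi_\beta(w)$.

*Proof.* Part (i) is linear programming duality, together with the fact that a vertex of a cube cut by one half-space has at most one fractional coordinate. For (ii), $u/\kappa$ is feasible. For (iii), $u=\mathbf 1\{\beta\le1\}$ is feasible because $L\ge1$. Thus $\mathbb E_c[w]\le\mathbb E_c[w\beta]+M_\beta(w)$, and $A\le K$. ∎

**Lemma B.3 (Small-bias sets; standard).** For every $J\ge1$ and $\varepsilon>0$, there is a multiset of $\lceil2(J+1)/\varepsilon^2\rceil$ vectors in $\{-1,1\}^J$ on which every nonempty product of distinct coordinates has average at most $\varepsilon$ in absolute value.

*Proof.* Draw the vectors independently and uniformly. By Hoeffding's inequality and a union bound, the property fails with probability at most $2^{J+1}e^{-(J+1)}<1$. ∎
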